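# Sharp Volatility Thresholds for Time-Discretized Diffusion Bridges and Martingale Posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The martingale posterior method of Yao, Jasra and Jiang for discretely observed diffusions samples from laws proportional to a time-discretized guided-bridge weight. We ask whether these laws exist, and whether they converge as the step $\Delta$ tends to zero. For uniformly elliptic diffusions and linear auxiliary processes, the answer is decided, apart from a borderline case, by a variational problem that involves only the diffusion coefficient. Either the discretized transition density converges, or it grows at least exponentially in $1/\Delta$. In every dimension it converges if the diffusion matrix varies by a factor below $\rho_*\approx1.567$, and this constant is optimal. In dimension one, convergence fails for every model in which the factor exceeds $1+6/\pi^2\approx1.608$, and this constant is also optimal. We give a smooth model whose martingale posterior exists at every level but has mean of order $1/\Delta$. Finally, we prove that capping each term of the log-weight restores convergence of the sampling laws for every value of the factor.

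**Keywords**: Martingale Posteriors, Guided Proposals, Time Discretization, Large Deviations.

## 1 Introduction

Consider a diffusion in $\mathbb R^d$,
$$dX_t=\mu_\theta(X_t)dt+\sigma_\theta(X_t)dW_t,\qquad \Sigma_\theta=\sigma_\theta\sigma_\theta^\top, \tag{1.1}$$
observed at unit times, with $\theta$ unknown. The guided proposals of Schauer, van der Meulen and van Zanten [13] express its transition density as the mean of an explicit weight $R$. Yao, Jasra and Jiang [15] use this to construct a score-based martingale posterior [2, 6] for (1.1), which they call **MPD**. They replace $R$ by an Euler–Maruyama version $R^l$ with step $\Delta_l=2^{-l}$. Every random variable in their algorithm is drawn from a law with density proportional to $R^l$.

Up to a constant, $R$ is a likelihood ratio, so it is integrable. The weight $R^l$ has no such interpretation. It is the exponential of a Riemann sum for a singular integral, and nothing in its construction controls its mean. This article asks: *when can $R^l$ be normalized, and when do the normalized laws converge to the intended ones?*

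The answer depends on how much the volatility varies over the state space. For a scalar model with bounded drift and a Brownian auxiliary process, the laws converge if $\sup\sigma/\inf\sigma\le1.25$. They fail to converge for every model with $\sup\sigma/\inf\sigma\ge1.27$. We obtain these numbers from a criterion that holds in any dimension, and we identify the exponential rate of divergence. We also show that a small change to the weight removes the threshold.

To our knowledge, earlier work does not settle this question. The results of [13] concern continuous time. The endpoint singularity is flagged there as a numerical difficulty, and [14] introduces a time change and scaling to reduce the resulting error. The weight $R^l$ also underlies [1], where convergence of the discretized likelihood maximizers is assumed, and [12], where a multilevel complexity bound is conjectured. Theorem 4.1 of [15] gives an $\mathcal O(\Delta_l)$ mean square error for **MPD** under coupling and forgetting hypotheses that are not verified. We show that its conclusion can fail for a model satisfying the regularity conditions in Section 3.1 of that paper.

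The closest negative result we know is due to Ruzayqat and Awadelkarim [11]. They show that the weights of other bridge proposals, including those of [3, 5], can have infinite variance under multiplicative noise. Those weights are true likelihood ratios, so their target is unaffected. Here it is the first moment, and hence the target, that fails. Divergence of Euler expectations through rare paths was found in [8] for superlinear coefficients, whereas our coefficients can be bounded and smooth. Our repair borrows the ideas of taming [9] and weight truncation [10].

The paper is arranged as follows. Section 2 recalls the bridge construction and **MPD**. Section 3 introduces the variational problem and the capped weight. Section 4 states the main results, and Section 5 applies them to two examples. Section 6 lists what remains open. The proofs are in Appendix A.

## 2 Review

### 2.1 Guided Bridges

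Until Section 5 we fix $\theta$ and omit it where possible. We write $|\cdot|$ for the Euclidean norm and $|u|_A^2=u^\top Au$. Total variation distance takes values in $[0,1]$.

Fix end points $x,x'$ and an auxiliary diffusion $\tilde X$ on $[0,1]$, with drift $\tilde\mu$ and diffusion matrix $\tilde\Sigma$. Let $\tilde f(t,z)$ be the density at $x'$ of $\tilde X_1$ given $\tilde X_t=z$, and let $\tilde r=\nabla_z\log\tilde f$. The guided process and its weight are
$$dX^\circ_t=\mu^\circ(t,X^\circ_t)dt+\sigma(X^\circ_t)dW_t,\qquad X_0^\circ=x,\qquad \mu^\circ=\mu+\Sigma\tilde r,$$
$$R=\tilde f(0,x)\exp\Big\{\int_0^1L(t,X_t^\circ)dt\Big\},$$
where
$$L=(\mu-\tilde\mu)^\top\tilde r+\tfrac12\mathrm{Tr}\big\{(\Sigma-\tilde\Sigma)(\nabla_z^2\log\tilde f+\tilde r\tilde r^\top)\big\}.$$

We use two results of [13].

- Under (H1–2) below, Theorem 2(ii) there gives $|X^\circ_t-x'|^2=\mathcal O\big((1-t)\log\log\frac1{1-t}\big)$ almost surely as $t\to1$. By (A.3), the integral of $L$ then converges absolutely, so $0<R<\infty$.
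- If (1.1) also has a smooth transition density $f$ with a Gaussian upper bound, Theorem 1 there gives $\mathbb E[R]=f(x'|x)$ and shows that weighting by $R$ turns $X^\circ$ into the diffusion bridge.

As in [15], we take the conclusion of the second result as given. It serves only to identify our limits.

### 2.2 Time Discretization and MPD

Let $X^{\circ,l}$ be the Euler–Maruyama scheme for $X^\circ$ with step $\Delta_l$, driven by the same $W$. Set
$$R^l=\tilde f(0,x)\exp\Big\{\Delta_l\sum_{j=0}^{\Delta_l^{-1}-1}L(j\Delta_l,X^{\circ,l}_{j\Delta_l})\Big\}, \tag{2.1}$$
$$f^l(x'|x)=\mathbb E[R^l],\qquad Z^l(x)=\int f^l(x'|x)dx'.$$
Let $\mathbb W$ be Wiener measure. When the normalizing constants are finite, define
$$\pi^l(dw)=\frac{R^l(x,w,x')\mathbb W(dw)}{f^l(x'|x)},\qquad \Pi^l(dw,dx')=\frac{R^l(x,w,x')\mathbb W(dw)dx'}{Z^l(x)}.$$
Define $\pi$ and $\Pi$ in the same way from $R$.

Take step sizes $\gamma_k>0$ with $\sum_k\gamma_k^2<\infty$. Starting from $\theta_0$, **MPD** iterates
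$$\theta^l_k=\theta^l_{k-1}+\gamma_k\big\{\nabla_\theta\log R^l(x_{k-1},W,x_k)-\nabla_\theta\log R^l(x_{k-1},W',U)\big\}.$$
Here $W\sim\pi^l$ and $(W',U)\sim\Pi^l$ are drawn independently, and everything is evaluated at $\theta^l_{k-1}$. In the first phase, $k\le T$, the $x_k$ are the data. In the second phase, $x_k$ is drawn from $f^l(\cdot|x_{k-1})/Z^l(x_{k-1})$. The martingale posterior is the law of $\theta^l_\infty=\lim_k\theta_k^l$.

## 3 The Discretized Weight Near the End Point

### 3.1 Assumptions

**(H1)** $\mu$ and $\sigma$ are globally Lipschitz, and $\Sigma$ is bounded and uniformly elliptic.

**(H2)** The auxiliary process is linear: $\tilde\mu(t,z)=B(t)(z-x')+b(t)$, and $\tilde\Sigma(t)$ is positive definite with $\tilde\Sigma(1)=\Sigma(x')$. The functions $B,b,\tilde\Sigma$ are $C^2$ on $[0,1]$ and may depend measurably on $x'$.

For upper bounds that are integrated over $x'$ we also need the following.

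**(H3)** $\mu$ is bounded, and the $C^2$ norms of $B,b,\tilde\Sigma,\tilde\Sigma^{-1}$ are bounded uniformly in $x'$.

### 3.2 A Variational Problem

We measure the diffusion matrix relative to its value at the end point:
$$a(y)=\Sigma(x')^{-1/2}\,\Sigma\big(x'+\Sigma(x')^{1/2}y\big)\,\Sigma(x')^{-1/2}.$$
Let $\mathsf Y$ be the set of eventually constant sequences $\mathbf y=(y_k)_{k\ge1}$ in $\mathbb R^d$. One should think of $y_k$ as the position $k$ steps before the end. Put
$$a_k=a(y_k),\qquad D_1=y_1,\qquad D_k=y_k-y_{k-1}\ \ (k\ge2),\qquad \|\mathbf y\|^2=\sum_{k\ge1}|D_k|^2,$$
and define
$$Q(\mathbf y)=\sum_{k\ge2}\Big|\frac{a_ky_k}{k}-D_k\Big|^2_{a_k^{-1}}-\sum_{k\ge1}\frac{y_k^\top(a_k-I)y_k}{k^2}. \tag{3.1}$$
Informally, in units of $1/(2\Delta_l)$, the first sum is the cost of making the Euler scheme follow $\mathbf y$. The second sum is the log-weight that it collects on the way.

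For $k\ge2$, the $k$th terms of (3.1) combine to
$$|D_k|^2_{a_k^{-1}}-2D_k^\top y_k/k+|y_k|^2/k^2.$$
Substituting $2D_k^\top y_k=|y_k|^2-|y_{k-1}|^2+|D_k|^2$ and summing by parts gives
$$Q(\mathbf y)=y_1^\top\big(\tfrac32I-a_1\big)y_1+\sum_{k\ge2}\Big\{D_k^\top\big(a_k^{-1}-\tfrac1kI\big)D_k+m_k|y_k|^2\Big\}, \tag{3.2}$$
where $m_k=1/(k^2(k+1))$. In this form $Q$ is non-increasing in each matrix $a_k$, which is why the thresholds below do not depend on the dimension.

For $\delta\ge0$ set
$$\kappa(x')=\inf_{\mathbf y\ne0}\frac{Q(\mathbf y)}{\|\mathbf y\|^2},\qquad \Lambda_\delta(x')=\frac12\sup_{\mathbf y\in\mathsf Y}\big\{\delta\|\mathbf y\|^2-Q(\mathbf y)\big\},\qquad\Lambda=\Lambda_0.$$
Then $\Lambda_\delta\in[0,\infty]$, and $\Lambda_\delta(x')=0$ if and only if $\kappa(x')\ge\delta$. None of these quantities depends on $x$, on the drift or on the auxiliary process.

### 3.3 The Critical Constant

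For real sequences and $0<r<2$, let
$$\mathcal E_r(\mathbf y)=\sum_{k\ge2}\Big\{\Big(\frac1r-\frac1k\Big)D_k^2+m_ky_k^2\Big\},\qquad G(r)=\inf\{\mathcal E_r(\mathbf y):y_1=1\}.$$
The function $G$ is positive and non-increasing. It is concave in $1/r$, hence continuous. The constant sequence gives $G\le\sum_{k\ge2}m_k=\pi^2/6-3/2$. So there is a unique $\rho_*\in(3/2,2)$ with
$$\rho_*=\tfrac32+G(\rho_*).$$
Appendix A.5 gives a continued fraction for $G$, from which $\rho_*\approx1.567$. We only use the following facts, which are proved there:
$$\frac{25}{16}<\rho_*<1.57,\qquad \frac32+G(1)=1+\frac6{\pi^2}. \tag{3.3}$$

### 3.4 A Capped Method

Let $\chi$ be a smooth function with $\chi(u)=u$ for $u\le1$ and $1\le\chi(u)\le\min(u,2)$ for $u\ge1$. Replace (2.1) by
$$\bar R^l=\tilde f(0,x)\exp\Big\{\sum_{j=0}^{\Delta_l^{-1}-1}\chi\big(\Delta_lL(j\Delta_l,X^{\circ,l}_{j\Delta_l})\big)\Big\},$$
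and define $\bar f^l,\bar Z^l,\bar\pi^l,\bar\Pi^l$ accordingly. The path simulation is unchanged, and $\bar R^l$ is as smooth in $\theta$ as $R^l$.

## 4 Theoretical Results

All limits are as $l\to\infty$. The first result is a criterion for a given model.

**Theorem 4.1.** *Assume (H1–2) and fix $x,x'$. Then $R^l\to R$ in probability, and the following hold.*

1. *If $\kappa(x')>0$, then $R^l\to R$ in $L^p$ for some $p>1$. Hence $f^l(x'|x)\to f(x'|x)$ and $\|\pi^l-\pi\|_{\rm tv}\to0$.*
2. *We have $\liminf\Delta_l\log f^l(x'|x)\ge\Lambda(x')$. If $\Lambda_\delta(x')<\infty$ for some $\delta>0$, then $\Delta_l\log f^l(x'|x)\to\Lambda(x')$.*
3. *If $\kappa(x')<0$, then $\Lambda(x')>0$, and $\|\pi^l-\pi\|_{\rm tv}\to1$ along the levels at which $\pi^l$ exists.*
4. *If (H3) holds and $\inf_{x'}\kappa(x')>0$, then $Z^l(x)\to1$ and $\|\Pi^l-\Pi\|_{\rm tv}\to0$.*

The sign of $\kappa$ can often be read off from a single number. Define
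$$\rho(x')=\sup_z\lambda_{\max}\big(\Sigma(x')^{-1}\Sigma(z)\big),\qquad\bar\rho=\sup_{x'}\rho(x').$$
For $d=1$ this is $\bar\rho=\sup\Sigma/\inf\Sigma$.

**Theorem 4.2.** *Consider diffusion coefficients that satisfy (H1).*

1. *In any dimension, if $\rho(x')<\rho_*$, then $\kappa(x')\ge1/\rho(x')-1/\rho_*>0$.*
2. *In any dimension and for any $\rho>\rho_*$, there is a smooth $\Sigma$ with $\bar\rho=\rho$ and $\kappa(0)<0$.*
3. *If $d=1$ and $\bar\rho>1+6/\pi^2$, then $\kappa<0$ on a non-empty open set.*
4. *If $d=1$ and $1\le\rho<1+6/\pi^2$, there is a smooth $\Sigma$ with $\bar\rho=\rho$ and $\inf\kappa>0$.*

There is also a simple test for failure in any dimension. Constant sequences in (3.1) give
$$\Lambda(x')\ge\tfrac12\sup_y\,y^\top\big(a(y)-\tfrac{\pi^2}6I\big)y.$$

**Corollary 4.3.** *Assume (H1–2), with $d=1$ and $\sigma>0$.*

1. *If $\sup\sigma/\inf\sigma\le1.25$, then $\pi^l\to\pi$ in total variation for all $x,x'$. Under (H3), also $\Pi^l\to\Pi$.*
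2. *If $\sup\sigma/\inf\sigma\ge1.27$, then $Z^l(x)\to\infty$ for every $x$. No subsequence of the second-phase transition laws $f^l(\cdot|x)/Z^l(x)$ converges to $f(\cdot|x)$ in total variation.*

The next result shows that the laws may not exist at all, and that a non-uniform grid does not in general prevent divergence.

**Proposition 4.4.** *Assume (H1–2).*

1. *If $d=1$ and $\limsup_{|z|\to\infty}\Sigma(z)/\Sigma(x')>(1+\sqrt5)/2$, then $f^l(x'|x)=\infty$ for all large $l$.*
2. *Apply the Euler scheme and the left-point sum (2.1) on any deterministic grids whose mesh tends to zero. Let $s_1$ be the length of the last step and $f^{\rm grid}$ the mean weight. Then*
$$\liminf s_1\log f^{\rm grid}\ge\tfrac12\sup_y\,y^\top(a(y)-2I)y.$$
*In particular, if $d=1$ and $\rho(x')>2$, the mean diverges for every such choice of grids.*

The capped weight has no threshold.

**Theorem 4.5.** *Assume (H1–2). For all $x,x'$, the mean $\bar f^l(x'|x)$ is finite at every level, and $\bar R^l\to R$ in $L^p$ for some $p>1$. Hence $\bar f^l\to f$ and $\|\bar\pi^l-\pi\|_{\rm tv}\to0$. Under (H3), $\bar Z^l(x)$ is also finite at every level, $\bar Z^l(x)\to1$ and $\|\bar\Pi^l-\Pi\|_{\rm tv}\to0$.*

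Since $R^l\to R$ in probability in every case, the divergence is carried by paths that the proposal rarely produces. A simulation of moderate length can therefore look stable even when the law that it targets is far from the bridge.

## 5 Examples

In the two numerical examples of [15], the auxiliary process has the same diffusion coefficient as the model. The trace term in $L$ then vanishes, and our negative results do not apply to those experiments. The models below satisfy the regularity conditions of [15, Section 3.1], as well as (H1).

### 5.1 Example 1

Take $\sigma(z)=2+\sin z$, any smooth drift with bounded derivatives, and any auxiliary process satisfying (H2). If $\sin x'\le0$, the ratio in Proposition 4.4(1) is at least $9/4$.

The sets $\{x':f^l(x'|x)=\infty\text{ for all }l\ge l_0\}$ therefore increase with $l_0$ to a set of positive measure. One of them must have positive measure, so $Z^l(x)=\infty$ for all large $l$. At those levels **MPD** is not defined.

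### 5.2 Example 2

Let $d=1$. Let $\Sigma$ be smooth and equal to $1$ outside a compact set, with minimum $3/4$ and maximum $4/3$. Take
$$\mu=\tilde\mu=0,\qquad\Sigma_\theta=\Sigma/\beta(\theta),\qquad\beta(\theta)=2-\tanh\theta,\qquad\tilde\Sigma=\Sigma_\theta(x').$$
Let $\Lambda$ be the rate associated with $\Sigma$, and put $\bar\Lambda=\sup_{x'}\Lambda(x')$.

**Theorem 5.1.** *In this model $0<\bar\Lambda<\infty$, and $\Lambda(x')=0$ whenever $\Sigma(x')\ge1$. Moreover:*

1. *At every level, **MPD** is well defined and its second phase is an $L^2$-bounded martingale.*
2. *For all $\theta$, $x$ and $\eta>0$, the law $f^l_\theta(\cdot|x)/Z^l_\theta(x)$ gives mass tending to one to the set $\{\Lambda>\bar\Lambda-\eta\}$.*
3. *The first iterate satisfies*
$$\Delta_l\,\mathbb E[\theta_1^l]\longrightarrow\gamma_1\frac{\bar\Lambda-\Lambda(x_1)}{\cosh^2\theta_0}.$$
*If $T=1$, the same limit holds for the martingale posterior mean $\mathbb E[\theta^l_\infty]$.*
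4. *Let $\nu$ be a prior with compact support. If $\Lambda(x_k)>0$ for some $1\le k\le T$, then the posterior proportional to $\nu(d\theta)\prod_{k=1}^Tf^l_\theta(x_k|x_{k-1})$ converges weakly to the point mass at $\min\operatorname{supp}\nu$.*

By part 2, the simulated observations collapse onto a set that depends on neither the parameter nor the current state. Part 4 shows that the ordinary Bayesian target built from $R^l$ fails too.

Now suppose $\Sigma(x_1)\ge1$, and let $\theta_1$ be any random variable whose law does not depend on $l$. Under any coupling,
$$\liminf\Delta_l^2\,\mathbb E|\theta_1^l-\theta_1|^2>0.$$
If $\theta_1\in L^2$, this follows from part 3 and Jensen's inequality. Otherwise the expectation is infinite, because $\theta_1^l\in L^2$. So the bound $C\Delta_l$ of [15, Theorem 4.1] fails for this model, and the additional hypotheses of that theorem cannot hold for it.

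## 6 Summary and Future Work

We have given a criterion for the convergence of the laws sampled by **MPD**, found two optimal thresholds for it, and shown that a capped weight converges without any threshold.

Three matters remain open. First, the case $\kappa(x')=0$ is not decided. Second, Proposition 4.4(2) covers changes of grid, but not the additional rescaling of the state used in [14]. Third, our positive results concern the sampling laws and give no rate. An error bound for the iterates of the capped **MPD** would also require estimates for $\nabla_\theta\log\bar R^l$, which we have not proved.

## A Theoretical Exposition

### A.1 Notations and Conventions

Write $\Delta=\Delta_l$ and $N=1/\Delta$. Positive constants $c,C$ may change from line to line. They do not depend on the level, the time or the position. Under (H3), the constants and level thresholds in A.1–A.3 do not depend on $x'$ either.

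We apply the affine map $z\mapsto y=\Sigma(x')^{-1/2}(z-x')$. It commutes with the Euler scheme, preserves $L$, and multiplies densities by a factor that is bounded above and below. We keep the same symbols for the transformed coefficients. The end point is now $0$, the diffusion matrix is $a$ with $a(0)=I$, and $|\mu|+|\tilde\mu|\le C(1+|y|)$.

From here on, **the time argument of each function is the remaining time $s=1-t$**. We write $\zeta=|y|/\sqrt s$.

Let $\Phi_s$ be the fundamental matrix of $B$ over the last $s$ units of time. Started from $y$ at remaining time $s$, the auxiliary process ends at a Gaussian point. Its mean has the form $\Phi_s(y-n_s)$ and its covariance is $s\Gamma_s$, where $\Gamma_s=\int_0^1\Phi_{su}\tilde\Sigma(su)\Phi_{su}^\top du$. With $P_s=\Phi_s^\top\Gamma_s^{-1}\Phi_s$,
$$\log\tilde f(s,y)=-\frac d2\log s+\lambda_s-\frac{|y-n_s|^2_{P_s}}{2s}. \tag{A.1}$$
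Here $\lambda,n,P$ are $C^2$ on $[0,1]$, with $n_0=0$, $P_0=I$ and $P_s\ge cI$.

It follows that $\tilde r=-y/s+\mathcal O(1+|y|)$ and $\nabla^2\log\tilde f=-P_s/s$. Also $\tilde\Sigma(s)=I+\mathcal O(s)$ and $\|a(y)-\tilde\Sigma(s)\|\le C\min(1,|y|+s)$. Substituting into the definitions gives
$$\mu^\circ=-\frac{a(y)y}s+\mathcal O(1+|y|),\qquad L=\frac{y^\top(a(y)-I)y}{2s^2}+\mathcal O\Big(\frac{1+|y|^2}s\Big), \tag{A.2}$$
$$s|L|\le C\min\big\{1+\zeta^2,\ \sqrt s\,(1+\zeta^3)\big\}. \tag{A.3}$$

We index the Euler chain by the number of remaining steps. Thus $Y_N$ is the starting point and, for $k=N,\dots,2$,
$$Y_{k-1}=Y_k+\Delta\mu^\circ(k\Delta,Y_k)+\sqrt\Delta\,\sigma(Y_k)\xi_k,$$
with independent standard Gaussian $\xi_k$. Put
$$\ell_k=\Delta L(k\Delta,Y_k),\qquad w_k=\exp\Big\{\sum_{j=k+1}^N\ell_j\Big\},$$
so that $R^l=\tilde f(1,Y_N)w_0$. Define $\bar w_k$ in the same way from $\chi(\ell_j)$.

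We identify $(y_1,\dots,y_K)$ with the sequence in $\mathsf Y$ that is constant from index $K$ onward. Let $Q_K$ denote (3.1) with both sums stopped at $K$. For such a sequence,
$$Q(\mathbf y)=Q_K(\mathbf y)+|y_K|^2\sum_{k>K}k^{-2}\le Q_K(\mathbf y)+|y_K|^2/K. \tag{A.4}$$

### A.2 All But the Last Few Steps

The following lemma makes no assumption on $\kappa$. It confines any divergence to a bounded number of final steps. For $\epsilon,M>0$ define
$$g(s,y)=s^{-d/2}\exp\Big\{-\frac{\epsilon e^{-Ms}|y|^2}{2s}\Big\},\qquad\psi=\log(g/\tilde f),\qquad V_k=e^{\psi(k\Delta,\cdot)}.$$

**Lemma A.1.** *There are $M,\epsilon_0>0$ such that for each $\epsilon\in(0,\epsilon_0]$ we have*
$$c\zeta^2-C\le\psi\le C(1+\zeta^2), \tag{A.5}$$
*and there are $K\ge2$ and $p_0>1$ for which, whenever $N>K$ and $1\le p\le p_0$,*
$$|e^{p\ell_k}-1|\le C\sqrt{\Delta/k}\;V_k(Y_k),\qquad K<k\le N, \tag{A.6}$$
$$\mathbb E[w_k^pV_k(Y_k)]\le CV_N(Y_N),\qquad K\le k\le N. \tag{A.7}$$

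*Proof.* Choose $\epsilon_0$ so that $\epsilon_0\sup\|a\|\le1/2$ and $4\epsilon_0I\le P_s$ for all $s$. Then (A.5) follows from (A.1). By (A.3), at $s=k\Delta$ and $y=Y_k$, and for $p\le2$,
$$|e^{p\ell_k}-1|\le p|\ell_k|e^{p|\ell_k|}\le C\sqrt{\Delta/k}\,(1+\zeta^3)e^{C(1+\zeta^2)/k}.$$
Together with (A.5), this gives (A.6) once $K$ is large. We prove (A.7) in three steps.

*Step 1: a differential inequality.* The backward equation for $\tilde f$ gives
$$L=-\partial_s\log\tilde f+\mu^\top\tilde r+\tfrac12|\tilde r|_a^2-\frac{\mathrm{Tr}(aP_s)}{2s}.$$
Set $\mathcal H=-\partial_s\psi+(\mu^\circ)^\top\nabla\psi+\frac12|\nabla\psi|^2_a$. Since $\nabla\psi=\nabla\log g-\tilde r$,
$$L+\mathcal H=-\partial_s\log g+\mu^\top\nabla\log g+\tfrac12|\nabla\log g|_a^2-\frac{\mathrm{Tr}(aP_s)}{2s}.$$
With $\epsilon_s=\epsilon e^{-Ms}$, the right-hand side is at most
$$\frac d{2s}-\frac{M\epsilon_s|y|^2}{2s}-\frac{\epsilon_s|y|^2}{2s^2}+\frac{C_0\epsilon_s(1+|y|^2)}s+\frac{\epsilon_s|y|^2}{4s^2},$$
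where $C_0$ depends only on the growth bound for $\mu$. Taking $M=2C_0$ gives
$$L+\mathcal H\le(C-c\zeta^2)/s. \tag{A.8}$$

*Step 2: one Euler step.* By (A.1), $\psi$ is quadratic in $y$, and
$$|\nabla\psi|+|\mu^\circ|\le\frac{C(1+\zeta)}{\sqrt s},\qquad\|\nabla^2\psi\|\le\frac Cs,$$
$$|\partial_s\nabla\psi|\le\frac{C(1+\zeta)}{s^{3/2}},\qquad|\partial_s^2\psi|\le\frac{C(1+\zeta^2)}{s^2}.$$
Let $s=k\Delta$ with $k\ge2$, condition on $Y_k=y$, and put $q=\nabla\psi(s-\Delta,y)$. Then
$$\psi(s-\Delta,Y_{k-1})\le\psi(s-\Delta,y)+\Delta q^\top\mu^\circ+\sqrt\Delta\,q^\top\sigma\xi_k+\frac{C|\xi_k|^2}k+\frac{C(1+\zeta^2)}{k^2}.$$
For $k>4C$,
$$\log\mathbb E\exp\Big\{\sqrt\Delta\,q^\top\sigma\xi_k+\frac{C|\xi_k|^2}k\Big\}=-\frac d2\log\Big(1-\frac{2C}k\Big)+\frac{\Delta|q|_a^2}{2(1-2C/k)}.$$
The derivative bounds also give
$$q=\nabla\psi(s,y)+\mathcal O\Big(\frac{1+\zeta}{k\sqrt s}\Big),\qquad\psi(s-\Delta,y)=\psi(s,y)-\Delta\partial_s\psi(s,y)+\mathcal O\Big(\frac{1+\zeta^2}{k^2}\Big).$$
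Combining these,
$$\log\mathbb E[V_{k-1}(Y_{k-1})\mid Y_k=y]\le\psi(s,y)+\Delta\mathcal H+\frac Ck+\frac{C\zeta^2}{k^2}.$$
Add $p\ell_k$ to both sides. We use (A.8) for $\ell_k+\Delta\mathcal H$, and (A.3) for $(p-1)|\ell_k|\le C(p-1)(1+\zeta^2)/k$. For $K$ large and $p_0$ close to $1$, this gives, for all $k>K$,
$$e^{p\ell_k}\mathbb E[V_{k-1}(Y_{k-1})\mid Y_k=y]\le e^{(C-c\zeta^2)/k}V_k(y)\le\Big(1-\frac1{2k}\Big)V_k(y)+\frac{C_1}k. \tag{A.9}$$
For the last inequality, the exponential factor is at most $e^{-1/k}$ when $c\zeta^2\ge C+1$. Otherwise $V_k(y)$ is bounded by (A.5), and the factor is $1+\mathcal O(1/k)$.

*Step 3: iteration.* Let $u_k=\mathbb E[w_k^p]$ and $v_k=\mathbb E[w_k^pV_k(Y_k)]$. By (A.9) and (A.6),
$$v_{k-1}\le\Big(1-\frac1{2k}\Big)v_k+\frac{C_1}ku_k,\qquad u_{k-1}\le u_k+C\sqrt{\Delta/k}\;v_k.$$
Hence $A_k=\max(v_k,2C_1u_k)$ satisfies $A_{k-1}\le(1+C\sqrt{\Delta/k})A_k$. Since $\sum_{k\le N}\sqrt{\Delta/k}\le2$ and $A_N\le CV_N(Y_N)$, we obtain (A.7). ∎

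### A.3 The Last Few Steps

**Lemma A.2.** *Let $\delta>0$, take $\epsilon=\min(\epsilon_0,\delta/4)$, and let $K,p_0$ be as in Lemma A.1. There is $p_1\in(1,p_0]$ such that, for all large $N$ and $1\le p\le p_1$,*
$$\mathbb E\big[e^{p(\ell_1+\dots+\ell_K)}\mid Y_K=y_K\big]\le Ce^{N\Lambda_\delta(x')}V_K(y_K).$$

*Proof.* Constants may depend on $K$ and $\delta$. Note that $|y_k|^2\le K\|\mathbf y\|^2$ for $k\le K$. By (A.2), for such $k$,
$$\Delta\mu^\circ(k\Delta,y_k)=-\frac{a_ky_k}k+\mathcal O\big(\Delta(1+|y_k|)\big),$$
$$\Delta L(k\Delta,y_k)=\frac{N\,y_k^\top(a_k-I)y_k}{2k^2}+\mathcal O(1+|y_k|^2).$$
Write the conditional expectation as an integral against the $K-1$ Gaussian transition densities. It is at most
$$CN^{(K-1)d/2}\int\exp\Big\{-\frac N2Q_K(\mathbf y)+C\big(1+(p-1)N\big)\|\mathbf y\|^2\Big\}dy_1\cdots dy_{K-1}.$$
By (A.4) and the definition of $\Lambda_\delta$,
$$-Q_K(\mathbf y)\le|y_K|^2/K+2\Lambda_\delta-\delta\|\mathbf y\|^2.$$
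For $p_1$ close to $1$ and $N$ large, $C(1+(p-1)N)\le N\delta/8$. Using $\|\mathbf y\|^2\ge|y_K|^2/K$, the exponent is then at most
$$N\Lambda_\delta+\Big(1-\frac\delta2\Big)\frac{N|y_K|^2}{2K}-\frac{N\delta}8\|\mathbf y\|^2.$$
In the variables $D_1,\dots,D_{K-1}$, the exponential of the last term has integral at most $CN^{-(K-1)d/2}$. Finally, (A.1) gives
$$\psi(K\Delta,y_K)\ge(1-2\epsilon)\frac{N|y_K|^2}{2K}-C$$
for large $N$, and $2\epsilon\le\delta/2$. ∎

By the Markov property, Lemmas A.1 and A.2 give, for large $N$,
$$\mathbb E[w_0^p]\le Ce^{N\Lambda_\delta(x')}V_N(Y_N),\qquad1\le p\le p_1. \tag{A.10}$$
Since $\tilde f(1,\cdot)V_N=g(1,\cdot)$, the case $p=1$ reads
$$f^l(x'|x)\le C\exp\big\{N\Lambda_\delta(x')-c|x-x'|^2\big\}. \tag{A.11}$$

### A.4 Proofs of Theorems 4.1 and 4.5 and Proposition 4.4

**Lemma A.3.** *Both $R^l$ and $\bar R^l$ converge to $R$ in probability.*

*Proof.* Take $K$ from Lemma A.1, and let $\omega_\eta$ be the exponential of the integral of $L$ along $X^\circ$ over $s\in[\eta,1]$. By Section 2.1, $\omega_\eta\to\omega_0\in(0,\infty)$ almost surely as $\eta\to0$.

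Fix a dyadic $\eta\in(0,1)$. For $s\ge\eta$ the coefficients of $X^\circ$ are locally Lipschitz in time and space, with linear growth. The Euler scheme therefore converges there uniformly in probability [7]. Since $L$ is continuous there, $w_{\eta N}\to\omega_\eta$ in probability. Also $\bar w_{\eta N}=w_{\eta N}$ with probability tending to one.

By (A.6) and (A.7),
$$\mathbb E|w_K-w_{\eta N}|\le\sum_{K<k\le\eta N}\mathbb E\big[w_k|e^{\ell_k}-1|\big]\le C\sqrt\eta.$$
The same bound holds for $\bar w$, because $\bar w_k\le w_k$ and $|e^{\chi(u)}-1|\le|e^u-1|$. Letting $N\to\infty$ and then $\eta\to0$ shows that $w_K$ and $\bar w_K$ tend to $\omega_0$ in probability.

It remains to treat the last $K$ steps. By (A.2), $|Y_{k-1}|\le C(|Y_k|+\Delta+\sqrt\Delta|\xi_k|)$. Hence (A.3), (A.5) and (A.7) give
$$\mathbb E\Big[w_K\sum_{k\le K}|\ell_k|\Big]\le C\sqrt\Delta\;\mathbb E\big[w_K\big(1+|Y_K/\sqrt\Delta|^3\big)\big]\le C\sqrt\Delta.$$
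As $\omega_0>0$, it follows that $\sum_{k\le K}|\ell_k|\to0$ in probability. Since $|\chi(u)|\le|u|$, both $w_0$ and $\bar w_0$ tend to $\omega_0$. ∎

**Lemma A.4.** *We have $\liminf\Delta\log f^l(x'|x)\ge\Lambda(x')$, and Proposition 4.4(2) holds.*

*Proof.* We use the standard entropy lower bound; see [4]. Take a grid $0=s_0<s_1<\dots<s_N=1$ of remaining times, with steps $h_k=s_k-s_{k-1}$ and mesh $h$. In this proof, $Y$ denotes the controlled chain
$$Y_{k-1}=Y_k+h_k\alpha_k+\sqrt{h_k}\,\sigma(Y_k)\xi_k,\qquad k\ge2,$$
with the same starting point as before. A change of measure and Jensen's inequality give
$$\log\frac{f^{\rm grid}}{\tilde f(1,Y_N)}\ge\sum_{k=1}^NT_k,$$
where
$$T_k=h_k\,\mathbb E\Big[L(s_k,Y_k)-\tfrac12\mathbf 1_{\{k\ge2\}}\big|\alpha_k-\mu^\circ(s_k,Y_k)\big|^2_{a(Y_k)^{-1}}\Big].$$

Fix $K\ge1$ and $\mathbf y=(y_1,\dots,y_K)$; constants may depend on $\mathbf y$. Put $e_k=Y_k-y_K$, and for $k>K$ choose $\alpha_k=-e_k/s_k$. Then $e_{k-1}=(s_{k-1}/s_k)e_k+\sqrt{h_k}\,\sigma\xi_k$. So for $k\ge K$,
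$$\mathbb E|e_k|^2\le s_k^2|e_N|^2+C\sum_{j>k}h_j\Big(\frac{s_k}{s_{j-1}}\Big)^2\le C(s_k+h).$$
The last inequality holds because a left Riemann sum of the decreasing function $(s_k/s)^2\le1$ exceeds its integral by at most $h$.

For $Y=y_K+e$ we have the identity
$$Y^\top(a-I)Y-|aY-e|^2_{a^{-1}}=-|y_K|^2+|e|^2-|e|^2_{a^{-1}}.$$
With (A.2), this gives, for $k>K$,
$$T_k\ge-\frac{h_k|y_K|^2}{2s_k^2}-\frac{Ch_k(s_k+h)}{s_k^2}.$$
Comparing the error terms with integrals,
$$s_1\sum_{k>K}T_k\ge-\frac{|y_K|^2}2\,s_1\sum_{k>K}\frac{h_k}{s_k^2}-C\big(s_1\log(1/s_1)+h\big). \tag{A.12}$$

On the uniform grid, choose $\alpha_k=(y_{k-1}-Y_k)/\Delta$ for $2\le k\le K$. Then $Y_k\to y_k$ in $L^2$ for every $k\le K$. As $a$ and $a^{-1}$ are bounded and continuous, (A.2) gives $\Delta\sum_{k\le K}T_k\to-Q_K(\mathbf y)/2$. By (A.12) and (A.4),
$$\liminf\Delta\log f^l(x'|x)\ge-Q(\mathbf y)/2.$$
Taking the supremum over $\mathbf y$ proves the first claim.

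On a general grid, take $K=1$. Then $Y_1\to y_1$ in $L^2$, so $s_1T_1\to\frac12y_1^\top(a(y_1)-I)y_1$. Since $s_1\sum_{k\ge2}h_k/s_k^2\le1$, the second claim follows from (A.12). ∎

**Proof of Theorem 4.1.** Convergence in probability is Lemma A.3.

*Part 1.* Choose $0<\delta\le\kappa(x')$, so that $\Lambda_\delta(x')=0$. By (A.10), $R^l$ is bounded in $L^{p_1}$ for large $l$. It therefore converges in $L^p$ for every $p<p_1$.

*Part 2.* The lower bound is Lemma A.4. The map $\delta\mapsto\Lambda_\delta$ is convex and non-decreasing. If it is finite at some $\delta>0$, then $\Lambda_\delta\to\Lambda$ as $\delta\downarrow0$. The upper bound now follows from (A.11).

*Part 3.* By part 2, $\pi^l(R^l\le N)\le N/f^l(x'|x)\to0$. On the other hand $\mathbb W(R^l\le N)\to1$ by Lemma A.3, and $\pi\ll\mathbb W$, so $\pi(R^l\le N)\to1$.

*Part 4.* Apply (A.11) with $\delta=\inf\kappa$. Together with Fatou's lemma, it gives $\mathbb E|R^l-R|\le Ce^{-c|x-x'|^2}$ for large $l$, uniformly in $x'$. Part 1 and dominated convergence give $\int\mathbb E|R^l-R|\,dx'\to0$. ∎

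**Proof of Theorem 4.5.** We have $\bar R^l\le e^{2N}\tilde f(1,Y_N)$, and under (H3) we have $\tilde f(1,Y_N)\le Ce^{-c|x-x'|^2}$. This proves both finiteness statements.

For $N>K$ we have $\bar w_0\le e^{2K}w_K$. So (A.5) and (A.7) give $\mathbb E[\bar w_0^p]\le CV_N(Y_N)$ for $1\le p\le p_0$. Thus (A.10) and (A.11) hold for the capped weight with $\Lambda_\delta$ replaced by $0$. The proofs of parts 1 and 4 above now apply. ∎

**Proof of Proposition 4.4.** Part 2 is in Lemma A.4. For part 1, choose $r$ strictly between $(1+\sqrt5)/2$ and $\limsup_{|y|\to\infty}a(y)$. Then $r-1>1/r$. Since $a$ is Lipschitz, the set $\mathsf A=\{a>r\}$ has infinite Lebesgue measure.

For $N\ge4$, $Y_2$ has a positive density, so $Y_2\in\mathsf A$ with positive probability. Given such a $Y_2$, the variable $Y_1$ is Gaussian with some mean $m$ and with variance larger than $r\Delta$. By (A.2), on $\mathsf A$ its density multiplied by $e^{\Delta L(\Delta,y)}$ is at least a positive constant times
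$$\exp\Big\{\frac N2(r-1)y^2-\frac N{2r}(y-m)^2-Cy^2\Big\}.$$
If $N(r-1-1/r)>2C$, this tends to infinity with $|y|$, so its integral over $\mathsf A$ diverges. The other factors of $R^l$ are positive and are determined by $Y_N,\dots,Y_2$. Hence $\mathbb E[R^l]=\infty$. ∎

### A.5 Proofs of (3.3), Theorem 4.2 and Corollary 4.3

**Proof of (3.3).** Let $G_k$ be the infimum of the sum of the terms of $\mathcal E_r$ with index above $k$, given $y_k=1$. Then $G_1=G(r)$ and $0\le G_k\le\sum_{j>k}m_j$. By homogeneity,
$$G_{k-1}=\min_u\Big\{\Big(\frac1r-\frac1k\Big)(u-1)^2+(m_k+G_k)u^2\Big\}=\Big(\frac{kr}{k-r}+\frac1{m_k+G_k}\Big)^{-1}.$$
Iterating this recursion gives the continued fraction mentioned in Section 3.3. Its right-hand side is increasing in $G_k$, so bounds can be propagated.

- For $r=25/16$, the bound $G_4\ge0$ gives in turn $G_3\ge0.0121$, $G_2\ge0.0352$ and $G_1\ge0.064>r-3/2$.
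- For $r=1.57$, the bound $m_3+G_3\le\sum_{j\ge3}m_j<0.0617$ gives $G_2\le0.0513$ and $G_1\le0.068<r-3/2$.

Hence $25/16<\rho_*<1.57$.

To compute $G(1)$, compare (3.1) and (3.2) with $a\equiv1$:
$$\tfrac12y_1^2+\mathcal E_1(\mathbf y)=\sum_{k\ge2}e_k^2,\qquad e_k=(k-1)\Big(\frac{y_{k-1}}{k-1}-\frac{y_k}k\Big).$$
Since $y_1=\sum_{k\ge2}e_k/(k-1)$, the Cauchy–Schwarz inequality gives $\sum e_k^2\ge6y_1^2/\pi^2$. Equality holds for the bounded sequence $y_k=\frac6{\pi^2}k\sum_{j\ge k}j^{-2}$, which has $y_1=1$. Freezing it at index $K$ gives an element of $\mathsf Y$ and adds at most $y_K^2/K$, by (A.4). So $G(1)=6/\pi^2-1/2$. ∎

**Proof of Theorem 4.2.**

*Part 1.* Write $\rho=\rho(x')\ge1$, so that $a_k\le\rho I$. The right-hand side of (3.2) does not increase when each $a_k$ is replaced by $\rho I$. With $\rho_*I$ in place of each $a_k$, it is non-negative, by the definition of $\rho_*$ applied to each coordinate. Subtracting these two expressions,
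$$Q(\mathbf y)\ge(\rho_*-\rho)|y_1|^2+\Big(\frac1\rho-\frac1{\rho_*}\Big)\sum_{k\ge2}|D_k|^2\ge\Big(\frac1\rho-\frac1{\rho_*}\Big)\|\mathbf y\|^2.$$

*Part 2.* Pick $r$ with $\rho_*<r<\min(\rho,2)$. There is a real sequence with $y_1=1$ and $\frac32-r+\mathcal E_r(\mathbf y)<0$. It takes finitely many values, and after a small perturbation none of them is zero. Place it on the first coordinate axis.

Take $\Sigma=\phi I$, where $\phi$ is smooth, $1\le\phi\le\rho$, $\phi(0)=1$, and $\phi=\rho$ outside a ball that contains no $y_k$. Then $\bar\rho=\rho$. At $x'=0$, (3.2) gives $Q(\mathbf y)\le\frac32-r+\mathcal E_r(\mathbf y)<0$.

*Part 3.* By (3.3) and the continuity of $G$, there is $r<1$ with $r\bar\rho>\frac32+G(r)$. Let $x'$ belong to the non-empty open set $\{\Sigma<\inf\Sigma/r\}$. Then $a\ge r$ everywhere, and there is $y_1\ne0$ with $a(y_1)>\frac32+G(r)$. By (3.2),
$$Q(\mathbf y)\le\big(\tfrac32-a(y_1)\big)y_1^2+\mathcal E_r(\mathbf y).$$
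The infimum of the right-hand side over $y_2,y_3,\dots$ is $\big(\frac32-a(y_1)+G(r)\big)y_1^2<0$.

*Part 4.* Let $\phi$ be smooth and non-increasing, equal to $\rho$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Given a small $\eta>0$, set $\Sigma(z)=\phi(\tau\log|z|)$ and $\Sigma(0)=\rho$. Choose $\tau>0$ so small that $\Sigma(\eta z)\le(1+\eta)\Sigma(z)$ for all $z$.

Replacing $a(y)$ by $a(\lambda y)$ with $\lambda\ne0$ does not change $\kappa$. For $x'\ne0$ we may therefore take $a(y)=\Sigma(x'(1-y))/\Sigma(x')$. This gives
$$a\le\rho\ \text{ everywhere},\qquad a(y)\le1+\eta\ \text{ if }|y-1|\ge\eta.$$
The same bounds hold at $x'=0$, where $a\le1$. Let $0<\delta\le\min(\frac12-\eta,\frac1\rho-\frac12)$. If $|y_1-1|\ge\eta$, then (3.2) gives $Q(\mathbf y)\ge\delta\|\mathbf y\|^2$ at once.

If $|y_1-1|<\eta$, set $\hat y_k=\max\{0,\min(1-\eta,y_1,\dots,y_k)\}$, with increments $\hat D_k$. Then $\hat y_1=1-\eta$, $|\hat y_k|\le|y_k|$ and $|\hat D_k|\le|D_k|$. For $k\ge2$, $\hat D_k\ne0$ forces $y_k<1-\eta$, and hence $a_k\le1+\eta$. All the coefficients $a_k^{-1}-\delta-1/k$ with $k\ge2$ are non-negative. So, with $1/r=1/(1+\eta)-\delta$,
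$$Q(\mathbf y)-\delta\|\mathbf y\|^2\ge\big(\tfrac32-\rho-\delta\big)y_1^2+\mathcal E_r(\hat{\mathbf y})\ge\big(\tfrac32-\rho-\delta\big)y_1^2+(1-\eta)^2G(r).$$
As $\eta,\delta\to0$, the right-hand side tends to $1+6/\pi^2-\rho>0$, uniformly over $|y_1-1|<\eta$. For small $\eta$ and $\delta$ we thus have $\kappa\ge\delta$ everywhere. ∎

**Proof of Corollary 4.3.** Part 1 follows from $1.25^2=25/16<\rho_*$, Theorem 4.2(1) and Theorem 4.1.

For part 2, note that $1.27^2>1+6/\pi^2$. By Theorems 4.2(3) and 4.1, $f^l(\cdot|x)\to\infty$ on a non-empty open set. Fatou's lemma gives $Z^l(x)\to\infty$. On the non-empty open set $\{\Sigma>\sup\Sigma/\rho_*\}$ we have $f^l\to f>0$, so $f^l/Z^l\to0$ there. This excludes $L^1$ convergence to $f$ along any subsequence. ∎

### A.6 Proof of Theorem 5.1

Here $a,Q,\Lambda_\delta$ refer to $\Sigma$. By scaling, the model $\Sigma/\beta$ has rates $\beta\Lambda_\delta$. It satisfies (H1–3) for each $\beta>0$.

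*Step 1: coercivity.* We have $a\le16/9$, so $a_k^{-1}-1/k\ge1/16$ for $k\ge2$. If either $x'$ or $x'+\Sigma(x')^{1/2}y_1$ lies outside the compact set in the definition of $\Sigma$, then $a_1\le4/3$. Otherwise $|y_1|\le C$. So (3.2) gives, uniformly in $x'$,
$$Q(\mathbf y)\ge\|\mathbf y\|^2/16-C. \tag{A.13}$$
Thus $\Lambda_{1/16}\le C$, and convexity gives $\Lambda_\delta\le\Lambda+C\delta$ for $\delta\le1/16$. In particular $\bar\Lambda<\infty$. Theorem 4.2(3) gives $\bar\Lambda>0$. If $\Sigma(x')\ge1$, then $\rho(x')\le4/3$, and $\Lambda(x')=0$ by Theorem 4.2(1).

*Step 2: exponential rates.* Theorem 4.1(2) gives
$$\Delta\log f^l_\beta(x'|x)\to\beta\Lambda(x'). \tag{A.14}$$
By (A.11), for each small $\delta>0$ and all large $l$,
$$f^l_\beta(x'|x)\le C_\delta\exp\big\{N\beta(\Lambda(x')+C\delta)-c_\delta|x-x'|^2\big\}. \tag{A.15}$$
The function $\Lambda$ is a supremum of continuous functions of $x'$, so each set $\{\Lambda>\bar\Lambda-\eta\}$ is open and non-empty. Applying Fatou's lemma to $e^{-N\beta(\bar\Lambda-\eta)}f^l_\beta$ on this set bounds $Z^l_\beta$ from below, and (A.15) bounds it from above. Hence
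$$\Delta\log Z^l_\beta(x)\to\beta\bar\Lambda. \tag{A.16}$$
Integrating (A.15) over $\{\Lambda\le\bar\Lambda-\eta\}$, with $C\delta<\eta$, now proves part 2.

*Step 3: a fixed level.* Use the coordinates $y_k=(X^{\circ,l}_{1-k\Delta}-x')/\Sigma(x')^{1/2}$, with $\mathbf y=(y_1,\dots,y_N)$. In this model,
$$y_{k-1}=\Big(1-\frac{a_k}k\Big)y_k+\sqrt{\frac{a_k}{\beta N}}\,\xi_k,\qquad\ell_k=(a_k-1)\Big(\frac{\beta Ny_k^2}{2k^2}-\frac1{2k}\Big). \tag{A.17}$$
The image of $R^l\,d\mathbb W$ therefore has the following density in $(y_1,\dots,y_{N-1})$:
$$\beta^{N/2}\,J(x',\mathbf y)\,e^{-\beta NH/2},\qquad H=Q_N(\mathbf y)+y_N^2/N. \tag{A.18}$$
The factor $J$ does not depend on $\beta$, and it lies between two positive constants that depend only on $l$. By (A.4) and (A.13),
$$\|\mathbf y\|^2/16-C\le H\le C_l\|\mathbf y\|^2.$$
Since $|y_N|$ is comparable to $|x-x'|$, it follows that $Z^l_\theta(x)$ is bounded above and below uniformly in $(\theta,x)$. All moments of $\|\mathbf y\|$ under $\Pi^l$ are also bounded uniformly in $(\theta,x)$. For fixed $x,x'$, the same statements hold for $f^l_\theta$ and $\pi^l$, uniformly in $\theta$.

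Now differentiate (A.17) in $\theta$ with the $\xi_k$ held fixed. The derivatives of $a$ and $\beta$ are bounded, and $|\xi_k|\le C_l\|\mathbf y\|$. By induction from $k=N$ downward, each $|\partial_\theta y_k|$ is bounded by a polynomial in $\|\mathbf y\|$ whose coefficients depend only on $l$. The same is then true of $|\partial_\theta\log R^l|$.

All the scores in **MPD** thus have bounded second moments. In the second phase, $(W,x_k)$ and $(W',U)$ have the same conditional law, so the increments are centred. Since $\sum\gamma_k^2<\infty$, part 1 follows.

*Step 4: the mean update.* The bounds of Step 3 show that $\mathbb E|\partial_\theta R^l|$ is bounded in $\theta$. By dominated convergence in (A.18), $\mathbb E[\partial_\theta R^l]$ is continuous in $\theta$. Fubini's theorem then gives $\partial_\theta f^l_\theta=\mathbb E[\partial_\theta R^l]$. The same argument applies after integration over $x'$. Therefore
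$$\mathbb E[\theta_1^l]=\theta_0+\gamma_1\,\partial_\theta\big\{\log f^l_\theta(x_1|x_0)-\log Z^l_\theta(x_0)\big\}\Big|_{\theta=\theta_0}.$$

By (A.18), the functions $\Delta\log f^l_\beta-\frac12\log\beta$ and $\Delta\log Z^l_\beta-\frac12\log\beta$ are convex in $\beta>0$. By (A.14) and (A.16), they converge pointwise to differentiable limits. Convexity then implies that they converge locally uniformly and that their derivatives converge. Hence
$$\Delta\,\mathbb E[\theta_1^l]\to\gamma_1\beta'(\theta_0)\big(\Lambda(x_1)-\bar\Lambda\big).$$
Since $\beta'=-1/\cosh^2$, this is the limit in part 3. If $T=1$, part 1 gives $\mathbb E[\theta^l_\infty]=\mathbb E[\theta^l_1]$.

Finally,
$$\Delta\sum_{k=1}^T\log f^l_\theta(x_k|x_{k-1})\to\beta(\theta)\sum_{k=1}^T\Lambda(x_k)$$
uniformly on $\operatorname{supp}\nu$. Under the hypothesis of part 4, the limit is continuous and strictly decreasing in $\theta$. The posterior mass outside any neighbourhood of $\min\operatorname{supp}\nu$ therefore tends to zero, which proves part 4. ∎
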